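\documentclass[10pt]{article}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{\scshape\mdseries Theorem}[section]
\newtheorem{lemma}[theorem]{\scshape\mdseries Lemma}
\newtheorem{coro}[theorem]{\scshape\mdseries Corollary}
\newcommand{\Z}{\mathbb Z}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\eop}{\hfill$\blacksquare$\medskip}

\begin{document}

\title{\bf Explicit Symmetric Toeplitz Sensing Matrices with Polylogarithmic Oversampling at Proportional Sampling Rates}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\noindent{\bf Abstract}\ Symmetric Toeplitz measurement matrices were introduced to save random entries. We show that, at any fixed sampling rate $k/n$, all randomness can be removed at a polylogarithmic cost. We construct, in deterministic polynomial time, a real $k\times n$ partial symmetric Toeplitz matrix for which $l_1$-minimization recovers every $k/(\ln n)^{O(1)}$-sparse signal from noiseless data, with an $l_2/l_1$ error bound for all other signals. The main step is an explicit form of the Bourgain--Talagrand theorem. For prime $N$, we select any fixed proportion less than one of the characters of $\Z_N$ so that the $L_1$ and $L_2$ norms on their span agree up to a factor $(\ln N)^{O(1)}$. The constants are large, and the restricted isometry property is not claimed.

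\section{Introduction}

In compressed sensing one observes $y=Ax$, where $A$ is a $k\times n$ matrix, and estimates $x\in\R^n$ by a solution $x^*$ of
$$\min\|z\|_1\quad\mbox{subject to}\quad Az=y.\eqno(1.1)$$
Let $\sigma_m(x)$ be the $l_1$-distance from $x$ to the set of $m$-sparse vectors. It is well known \cite{KT} that the {\it width property}
$$\|v\|_2\le \frac{\|v\|_1}{4\sqrt m}\qquad\mbox{for all }v\in\ker A\eqno(1.2)$$
implies, for every $x$,
$$\|x^*-x\|_1\le4\sigma_m(x),\qquad \|x^*-x\|_2\le\sigma_m(x)/\sqrt m.\eqno(1.3)$$
In particular all $m$-sparse signals are recovered exactly. Such bounds are usually derived from the restricted isometry property (RIP) of a random matrix.

When the measurements come from a convolution, $A$ has to be Toeplitz. Bajwa et al.\ \cite{Baj} proved RIP for Toeplitz matrices with $n+k-1$ independent entries. Huang, Fan and Zhu \cite{HFZ} proposed the partial symmetric Toeplitz matrix
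$$A=\left[\begin{array}{ccccc}
a_0&a_1&a_2&\cdots&a_{n-1}\\
a_1&a_0&a_1&\cdots&a_{n-2}\\
\vdots&&\ddots&&\vdots\\
a_{k-1}&a_{k-2}&\cdots&\cdots&a_{n-k}
\end{array}\right],\eqno(1.4)$$
which needs only $n$ independent entries, under the condition $k\ge Cm^3\ln(n/m)$. For partial random circulant matrices, $k\ge Cm\ln^2m\ln^2n$ is enough \cite{KMR}. Much less is known without random entries. The deterministic Toeplitz and circulant designs of \cite{Sal,AY} do not pass $m\approx\sqrt k$, and the deterministic Fourier sampling schemes of \cite{Iw,LN} also need quadratically many samples. Explicit RIP matrices, with no Toeplitz constraint, now reach $m=k^{2/3-o(1)}$ \cite{KM}. Nearly linear bounds are known for Walsh--Hadamard sampling \cite{CI}, but they use the many subgroups of $\mathbb F_2^d$, which a cyclic group lacks.

Motivated by \cite{HFZ}, we construct matrices (1.4) with no random entries. They satisfy (1.2) and (1.3) whenever
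$$m\le \frac{k}{\Lambda(n,k)},\qquad
\Lambda(n,k)=C\min\Big\{\Big(\frac{n\ln n}{k}\Big)^{C},\ e^{C(\ln\ln n)^3}\Big\},\eqno(1.5)$$
where $C$ is an absolute constant. The first term is our main concern. It makes the oversampling $k/m$ polylogarithmic, as it is for random matrices, as soon as $k\ge n/(\ln n)^{O(1)}$. The second term is a by-product of the proof.

The construction rests on a result in harmonic analysis. Bourgain and Talagrand \cite{Tal} proved by random selection that, among $N$ characters, a positive proportion span a space on which $\|f\|_{L_2}\le C\sqrt{\ln N\ln\ln N}\,\|f\|_{L_1}$. See \cite{GMPT,BIK} for proportions close to one. For prime $N$, Theorem 2.8 selects at least $(1-\eta)N$ characters of $\Z_N$ deterministically, with constant $(\ln N/\eta)^{O(1)}$. For comparison, the explicit subspaces of $l_1^N$ of dimension $(1-\eta)N$ due to Guruswami, Lee and Razborov \cite{GLR} have distortion $(\ln N)^{O(\ln\ln\ln N)}$ for fixed $\eta$, and they are not required to be spanned by characters.

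\section{Main Result}

We bound the $t$-th largest entry of a kernel vector separately for each dyadic $t$. To do so we use filters that send the $t$ largest entries to nearly separate cells, and modulations that suppress the interference within a cell. This plan has precedents in \cite{GSTV,Ind,CI}, and passing from one scale to the next follows \cite{GLR}. Each passage costs a polylogarithmic factor, so only boundedly many are affordable.

Two families of filters make this possible. The first uses reduction modulo products of small primes, and handles all scales up to $N\exp(-(\ln\ln N)^{O(1)})$ in one passage. The second handles the remaining scales. It comes from the key Lemma 2.6, which gives a polylogarithmic list of generalized arithmetic progressions, one of which expands any given dense set almost perfectly. Both families adapt the Nisan--Wigderson and Trevisan method \cite{NW,Tre} to cyclic groups.

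Throughout, $\log$ and the entropy $H$ are in base 2, $N$ is a prime, and
$$L=\lceil\log N\rceil,\qquad\lambda=\log L.$$
In the lemmas $N$ exceeds a large absolute constant. The letter $C$ and the implied constants are absolute, and may change from line to line. To {\it construct} means to compute deterministically in time $N^{O(1)}$. Distances between laws are in total variation, and $\|\alpha\|$ is the distance from $\alpha$ to $\Z$.

Put $e_N(s)=e^{2\pi is/N}$ and $\hat x(\theta)=\sum_jx_je_N(-\theta j)$. For $E\subset\Z_N$ let $\Pi_E$ be the orthogonal projection onto the span of the characters in $E$, so that $\|\Pi_Ex\|_2^2=N^{-1}\sum_{\theta\in E}|\hat x(\theta)|^2$. The $t$-th largest of the numbers $|x_j|$ is $x_{(t)}$. We use three known tools.

\medskip
(T1) {\it Weak designs} \cite{RRV}. For $\ell\ge1$, $r\ge2$ and $\rho\ge1$ one can find, in time polynomial in $r$ and $d$, sets $S_1,\ldots,S_r\subset\{1,\ldots,d\}$ of size $\ell$ with $\sum_{j<i}2^{|S_i\cap S_j|}\le\rho r$ for all $i$. Here $d=\ell\lceil\ell/\ln\rho\rceil$ if $\rho>1$, and $d=O(\ell^2\log r)$ if $\rho=1$.

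(T2) {\it Conditional expectations} \cite{Rag}. Consider $J$ sums $S=\sum_if_i(\zeta_i)$ in the same independent $\Z_N$-valued variables $\zeta_i$, whose laws are given. One can find in polynomial time an outcome at which all $J$ sums obey their Chernoff bounds. That is, $|S-\E S|\le C\sqrt{R\log 2J}$ for a sum of $R$ terms of modulus at most 1, and $S\le C\log2J$ for a sum with terms in $[0,1]$ and $\E S\le1$.

(T3) {\it Entropy.} The function $I\mapsto H((Y_e)_{e\in I})$ is submodular. So is $I\mapsto H(X+\sum_{e\in I}U_e)$ when $X$ and the $U_e$ are independent elements of $\Z_N$ \cite{KV}. Also, if $Y$ takes values in a set of size $Q$, then for every subset $B$,
$$H(Y)\ge\log Q-w,\quad \Pr(Y\in B)\ge\tfrac12\quad\Longrightarrow\quad|B|\ge2^{-2w-2}Q,\eqno(2.1)$$
because $H(Y)\le1+\log Q-\Pr(Y\in B)\log(Q/|B|)$.

\medskip
Given a design and $z\in\{0,1\}^d$, put $\pi_i(z)=(i,z|_{S_i})\in\{1,\ldots,r\}\times\{0,1\}^\ell$. The {\it table} of $(i,z)$ is
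$$I_{i,z}=\{\pi_j(z'):\ j<i,\ z'=z\mbox{ outside }S_i\}.$$
It has at most $\rho r$ elements. The first lemma is an entropy form of the hybrid argument of \cite{NW}.

\begin{lemma}
Let $f$ be a submodular function on the subsets of $\{1,\ldots,r\}\times\{0,1\}^\ell$. Suppose that
$\E_y f(I_{i,z}\cup\{(i,y)\})-f(I_{i,z})\ge\gamma$
for all $i,z$, where $y$ is uniform on $\{0,1\}^\ell$. Then
$\E_zf(\{\pi_1(z),\ldots,\pi_r(z)\})\ge f(\emptyset)+r\gamma$.
\end{lemma}

{\it Proof.} The table $I_{i,z}$ contains $\pi_1(z),\ldots,\pi_{i-1}(z)$. By submodularity, adding $\pi_i(z)$ to these elements increases $f$ at least as much as adding it to the table. The table does not depend on $z|_{S_i}$, so the mean increase is at least $\gamma$. Sum over $i$.\eop

A {\it filter} is a probability measure $\mu$ on $\Z_N$. Its {\it kernel} is $g_\mu(s)=\sum_\theta\mu(\theta)e_N(\theta s)$, and $M_\mu$ is the size of its support. A {\it $(t,W,F)$-system} is a nonempty list of at most $W$ filters with two properties.
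\begin{itemize}
\item[(a)] Every filter has $M_\mu\le Wt$ and $\max_\theta\mu(\theta)\le F/M_\mu$.
\item[(b)] For every $T\subset\Z_N$ of size $t$ and every $u:\Z_N\to[0,\infty)$, at least a fraction $1/F$ of the pairs $(\mu,j)$ with $j\in T$ satisfy
$$\sum_s|g_\mu(j-s)|\,u(s)\le W\|u\|_1/t.\eqno(2.2)$$
\end{itemize}

\begin{lemma}
From a $(t,W,F)$-system and $0<\eta\le1$ one can construct $E\subset\Z_N$ with $|E|\le\eta N$ such that, for all $h\in\mathbb C^N$,
$$\sqrt t\,h_{(t)}\le CF\sqrt{L/\eta}\,\Big(\|\Pi_Eh\|_2+W^2\frac{\|h\|_1}{\sqrt N}\Big).\eqno(2.3)$$
\end{lemma}

{\bf Remark 1.} The parameter $W$ does not multiply $\|\Pi_Eh\|_2$. This is why systems with large $W$ are still useful.

\medskip
{\it Proof.} If $\eta N<W^2t$, take $E=\emptyset$ and use $h_{(t)}\le\|h\|_1/t$. Otherwise let $Z$ be the number of filters and put $R_\mu=\lfloor\eta N/(ZM_\mu)\rfloor$. Then $R_\mu\ge\eta N/(2ZM_\mu)\ge\eta N/(2W^2t)$. Let $\mu'$ be the average of $R_\mu$ translates of $\mu$, and let $\nu$ be the average of the $Z$ measures $\mu'$. The support $E$ of $\nu$ has at most $\eta N$ points.

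For independent uniform translates, $\nu(\theta)$ has mean $1/N$ and is a sum of independent terms in $[0,2F/(\eta N)]$. For $s\ne0$, $g_{\mu'}(s)$ equals $g_\mu(s)$ times an average of $R_\mu$ independent centered numbers of modulus one. By (T2) we can fix the translates so that
$$\nu(\theta)\le\frac{CFL}{\eta N},\qquad |g_{\mu'}(s)|\le\beta|g_\mu(s)|\quad(s\ne0),\qquad \beta=CW\sqrt{\frac{Lt}{\eta N}}.\eqno(2.4)$$

Put $\delta=\beta W\|h\|_1/t$. If $h_{(t)}\le2\delta$, then (2.3) holds. So assume $h_{(t)}>2\delta$. Let $T$ index the $t$ largest entries of $h$, and let $J_\mu$ be the set of $j\in T$ satisfying (2.2) with $u=|h|$. Consider the positive semidefinite form
$$\langle h,v\rangle_{\mu'}=\sum_\theta\mu'(\theta)\hat h(\theta)\overline{\hat v(\theta)}=\sum_{s,j}h_s\bar v_j\,g_{\mu'}(j-s).$$
Take $v_j=h_j/|h_j|$ on $J_\mu$ and $v_j=0$ elsewhere, so that $|v|\le|h|/h_{(t)}$. Separating the terms $s=j$ gives
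$$\mathrm{Re}\,\langle h,v\rangle_{\mu'}\ge|J_\mu|(h_{(t)}-\delta),\qquad
\langle v,v\rangle_{\mu'}\le|J_\mu|(1+\delta/h_{(t)}).$$
By Cauchy--Schwarz, $\langle h,h\rangle_{\mu'}\ge|J_\mu|h_{(t)}^2/6$. Averaging over $\mu$ and using (b) and (2.4),
$$\frac{t\,h_{(t)}^2}{6F}\le\sum_\theta\nu(\theta)|\hat h(\theta)|^2\le\frac{CFL}{\eta}\|\Pi_Eh\|_2^2 .$$
This proves (2.3).\eop

We turn to the first family of filters. In the next two lemmas $\ell=100\lceil\lambda\rceil$. Split $[2^\ell L^3,2^{\ell+1}L^3]$ into $L$ equal intervals. By Chebyshev's estimate one of them contains $2^\ell L$ primes. Thus we can fix $P\in[2^\ell L^3,2^{\ell+1}L^3]$ and distinct primes
$$p_{i,y}\in[P,(1+1/L)P],\qquad 1\le i\le L,\quad y\in\{0,1\}^\ell.$$
A product of $j\le L$ of them lies in $[P^j,eP^j]$. Residues modulo $Q$ are regarded as integers in $[0,Q)$.

\begin{lemma}
Let $P^{80}\le t\le N$. One can construct a number $M\in[t^{1/100},t^{1/40}]$ and a list of $2^{O(\lambda^2)}$ maps
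$$\chi(j)=(j\bmod Q)\bmod Q',\qquad M\le Q'\le eM,$$
with the following property. For every set $T\subset[0,N)$ of $t$ integers, the number of values that $\chi$ takes at least $t/(30M)$ times on $T$ is at least $2^{-16}M$ on average over the list.
\end{lemma}

{\it Proof.} Put $r_1=\lfloor\log t/(4\log P)\rfloor\ge20$, $r_2=\lfloor r_1/10\rfloor$ and $M=P^{r_2}$. Take two designs with $\rho=2$, having $r_1$ and $r_2$ sets. For independent seeds $z,z'$, let $Q=\prod_{i\le r_1}p_{\pi_i(z)}$ and $Q'=\prod_{i\le r_2}p_{\pi_i(z')}$. The seeds have $O(\lambda^2)$ bits.

{\it Step 1: the first residue has high entropy.} Let $X$ be uniform on $T$. Let $Q_0\le e\sqrt t$ be the product of the primes in a table $I_{i,z}$. Draw two copies of $X$ independently conditional on a common value of $X\bmod Q_0$. They are equal with probability at most $Q_0/t$. If they differ, their difference has at most $L$ prime factors. So, for uniform $y$, they agree modulo $p_{i,y}$ with probability at most $Q_0/t+L2^{-\ell}\le2L2^{-\ell}$. Entropy dominates collision entropy, and Jensen's inequality gives
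$$\E_yH(X\bmod p_{i,y}\mid X\bmod Q_0)\ge\ell-\lambda-1\ge0.95\log P.$$
By Lemma 2.1, $\E_zH(X\bmod Q)\ge0.95\,r_1\log P$.

Call a residue modulo $Q$ light if its probability is at most $P^{-0.9r_1}$, and let $\alpha$ be the total probability of the light residues. Then $H(X\bmod Q)\le(0.9+0.1\alpha)r_1\log P+2$. Hence $\E_z\alpha\ge2/5$, and $\alpha\ge1/5$ for at least a fifth of the seeds $z$. Fix such a seed, and let $Y$ be $X\bmod Q$ conditioned to be light. Its atoms are at most $5P^{-0.9r_1}$.

{\it Step 2: the second residue is almost uniform.} Now let $Q_0$ be the product of the primes in a table $I_{i,z'}$ of the second design. Let $\tau_y$ be the distance between $(Y\bmod Q_0,\,Y\bmod p_{i,y})$ and the pair whose second entry is replaced by an independent uniform residue. Then $\tau_y=\E\,\phi_y(Y)$ for some function $\phi_y$ of the two residues which is bounded by 1 and has mean zero in the second residue. Put $\Phi=\E_y\phi_y$, and choose an even $R\in[0.5r_1,0.6r_1]$.

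Expand $\Phi^R$ as an average of products $\phi_{y_1}\cdots\phi_{y_R}$. Each product has a period of at most $eP^{2r_2+R}\le eP^{0.8r_1}$. If some index occurs exactly once, the product sums to zero over this period, by the Chinese remainder theorem. The other products have at most $R/2$ distinct indices, so they form a fraction at most $(R^22^{-\ell})^{R/2}$. Summing over $[0,Q)$,
$$\E\,\Phi(Y)^R\le5P^{-0.9r_1}\Big(eP^{r_1}(R^22^{-\ell})^{R/2}+eP^{0.8r_1}\Big).$$
Therefore $\E_y\tau_y=\E\,\Phi(Y)\le C(P^{0.2}L2^{-\ell/2}+P^{-1/6})\le L^{-10}$.

A law on $p$ points at distance $\tau$ from uniform has entropy at least $(1-\tau)\log p-h_2(\tau)$, where $h_2$ is the binary entropy. This is Fano's inequality for an optimal coupling. By concavity of $h_2$,
$$\E_yH(Y\bmod p_{i,y}\mid Y\bmod Q_0)\ge\log P-1/L.$$
Lemma 2.1 gives $\E_{z'}[\log Q'-H(Y\bmod Q')]\le1+\log e<2.5$. For at least half of the seeds $z'$ this nonnegative difference is at most 5. The residues of probability at least $1/(2Q')$ carry half of the mass, so by (2.1) there are then at least $2^{-12}M$ of them. Each is the image of at least $(t/5)/(2eM)\ge t/(30M)$ points of $T$. This happens for at least a tenth of the pairs $(z,z')$.\eop

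\begin{lemma}
For every $1\le t\le N$ one can construct a $(t,2^{O(\lambda^3)},L^{O(1)})$-system.
\end{lemma}

{\it Proof.} We apply Lemma 2.3 repeatedly, as in the repeated extraction of \cite{WZ}. Put $t_0=t$. While $t_{i-1}\ge P^{80}$, let $M_i$ and a random map $\chi_i$, with moduli $Q_i,Q_i'$, be given by Lemma 2.3 for $t_{i-1}$, and put $t_i=\lceil t_{i-1}/(30M_i)\rceil$. The maps are chosen independently. Since $t_i\le t_{i-1}/M_i\le t_{i-1}^{0.99}$, the process stops after $b=O(\lambda)$ rounds, and
$$t/(30^bP^{80})\le M_1\cdots M_b\le t.$$
There are $2^{O(\lambda^3)}$ choices of $\chi=(\chi_1,\ldots,\chi_b)$.

Let $|T|=t$. In round $i$, apply Lemma 2.3 to $t_{i-1}$ points of each fiber of $(\chi_1,\ldots,\chi_{i-1})$ in $T$ that has that many. By induction $\E|\chi(T)|\ge2^{-16b}M_1\cdots M_b\ge2t/F_0$, where $F_0=L^{O(1)}$. Hence at least a fraction $1/F_0$ of the choices are injective on some $J\subset T$ with $|J|\ge t/F_0$. Call these choices good for $T$.

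It remains to turn $\chi$ into a filter. Let $\varphi(v)=(\sin\pi v/\pi v)^2$, and for a bounded function $g$ on $\Z$ put
$$(\mathcal L_Qg)(s)=\sum_{v\equiv s\ (\mathrm{mod}\ Q)}\varphi(v/Q)g(v).$$
By Poisson summation, $\mathcal L_Q$ sends $e^{2\pi i\theta s}$ to $\sum_{a\in\Z}(1-|a-Q\theta|)_+e^{2\pi ias/Q}$, a convex combination of at most two characters. Put
$$g_i=\mathcal L_{Q_i}\mathbf 1_{Q_i'\Z},\qquad G=g_1\cdots g_b,\qquad g=\mathcal L_NG.$$
Then $g$ is nonnegative and even. It is the kernel of a filter $\mu$ with $M_\mu\le2\prod_i2Q_i'\le L^{O(1)}t$.

Let $\bar\varphi(v)=\max_{0\le w\le1}\varphi(v-w)$. We have $\sum_{a\in\Z}\bar\varphi(v+a)\le4$ for all $v$. From the definition,
$$g_i(s-j)\le\sum\big\{\bar\varphi(v/Q_i):\ v\equiv s\ (\mathrm{mod}\ Q_i),\ v\equiv\chi_i(j)\ (\mathrm{mod}\ Q_i')\big\}.$$
The right side depends on $j$ only through $\chi_i(j)$, and its sum over all residues modulo $Q_i'$ is at most 4. So for a good choice, and for all $s$,
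$$\sum_{j\in J}G(s-j)\le4^b,\qquad\mbox{and hence}\qquad\sum_{j\in J}g(s-j)\le4^{b+1}.\eqno(2.5)$$
By (2.5), at least half of the $j\in J$ have $\sum_sg(j-s)u(s)\le2\cdot4^{b+1}F_0\|u\|_1/t$. It also gives $\mu(\theta)\le N^{-1}\sum_sg(s)\le4^{b+1}F_0/t$ for all $\theta$. Discard the filters that violate this last bound on $\mu$. The remaining filters satisfy (a). They include every choice that is good for some $T$, so they satisfy (b).\eop

For the second family we put
$$q=2^{\lceil\lambda^{1/4}\rceil}.$$
This number exceeds every fixed power of $\lambda$, and is less than every fixed positive power of $L$. If $Y\in\Z_N$ has law $p$, let
$$b_Y(c)=\sum_s\sqrt{p(s)p(s-c)}.$$
For $U$ uniform on $\{0,\ldots,Q-1\}$ and independent of $Y$, we have
$$H(Y+Uc)-H(Y)\ge\log Q-\log\Big(1+2\sum_{a=1}^{Q-1}\big(1-\tfrac aQ\big)b_Y(ac)\Big).\eqno(2.6)$$
Indeed, the left side is $\log Q-H(U\mid Y+Uc)$. Entropy is at most the R\'enyi entropy of order $1/2$, so Jensen's inequality bounds $H(U\mid Y+Uc)$ by $\log\sum_s\big(\sum_{a=0}^{Q-1}\sqrt{p(s-ac)/Q}\big)^2$. Expanding the square gives (2.6).

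A list $\Sigma=(\sigma_1,\ldots,\sigma_D)$ in $\Z_N$ is {\it $\varepsilon$-smoothing} for $X$ if $X+\sum_i\xi_i\sigma_i$ is within distance $\varepsilon$ of uniform. Here the $\xi_i$ are fair bits, independent of each other and of $X$. Appending zeros to a list does not affect this property.

\begin{lemma}
From a list $\Sigma$ of length $D$, $q\le D\le2L$, one can construct $\ell=O(\log D)$ and $c_y\in\Z_N$, $y\in\{0,1\}^\ell$, with the following property. Suppose that $\Sigma$ is $\varepsilon$-smoothing for $X$, that $V$ is independent of $X$, and that $Y=X+V$ is at distance $\tau\ge\varepsilon$ from uniform. Then for $1\le a<q$,
$$\E_y\,b_Y(ac_y)\le\sqrt{1-(\tau-\varepsilon)^2}+11/D.\eqno(2.7)$$
\end{lemma}

{\it Proof.} Let $B(\Sigma)$ be the set of $\theta\in\Z_N$ with $\|\theta\sigma/N\|\le1/D$ for all $\sigma$ in $\Sigma$. Let $\Sigma'=(\sigma_i')$ list the quotients $\sigma/a$ in the field $\Z_N$, for $\sigma$ in $\Sigma$ and $1\le a<q$. Its length $D'$ is at most $D^2$. Define $B(\Sigma')$ with the same radius $1/D$. If $\theta\notin B(\Sigma)$, then $a\theta\notin B(\Sigma')$ for all these $a$.

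Let $c=\sum_i\zeta_i\sigma_i'$, with the $\zeta_i$ independent and uniform on $\{1,\ldots,2D^2\}$. Summing a geometric series gives $|\E\,e_N(\theta c)|\le1/(4D)$ for $\theta\notin B(\Sigma')$. Partition $(\R/\Z)^{D'}$ into cubes of side $1/(100D^5)$, and sort the $\theta\notin B(\Sigma')$ by the cube containing $(\theta\sigma_i'/N)_i$. Within a class, $e_N(\theta c)$ varies by at most $1/(4D)$ for every possible $c$. There are at most $\min\{N,(100D^5)^{D^2}\}$ classes. Applying (T2) to one $\theta$ from each class, we find $2^\ell=O(D^5)$ values $c_y$ of $c$ such that
$$|\E_y\,e_N(\theta c_y)|\le1/D\qquad\mbox{for all }\theta\notin B(\Sigma').$$

By Parseval's identity, $b_Y(c)=\sum_\theta\omega(\theta)e_N(\theta c)$ for the probability measure $\omega=|\widehat{\sqrt p}|^2/N$. Hence
$$\E_y\,b_Y(ac_y)\le\omega(B(\Sigma))+1/D.$$
Let $S,S'$ be fresh independent copies of $\sum_i\xi_i\sigma_i$. The law $p'$ of $Y+S-S'$ is within $\varepsilon$ of uniform, so its distance from $p$ is at least $\tau-\varepsilon$. By Jensen's inequality and the usual comparison of Hellinger affinity with total variation,
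$$\sum_\theta\omega(\theta)\prod_i\cos^2\frac{\pi\theta\sigma_i}{N}=\E\,b_Y(S-S')\le\sum_s\sqrt{p(s)p'(s)}\le\sqrt{1-(\tau-\varepsilon)^2}.$$
The product is nonnegative, and it is at least $1-\pi^2/D$ on $B(\Sigma)$. This proves (2.7).\eop

\begin{lemma}
Let $\Delta=\log(N/t)\in[\lambda,\lambda^4]$ and $r=\lfloor\Delta/\log q\rfloor-3$. One can construct $L^{O(1)}$ tuples $(d_1,\ldots,d_r)\in\Z_N^r$ with the following property. If $X$ is uniform on a set of size $t$, then one of the tuples satisfies
$$H(X+U_1d_1+\cdots+U_rd_r)\ge\log N-w,\qquad w=4\log q+3r,\eqno(2.8)$$
where the $U_i$ are uniform on $\{0,\ldots,q-1\}$ and all the variables are independent.
\end{lemma}

{\it Proof. Step 1: shortening a smoothing list.} Let $\Sigma$ have length $D>q^{30}$, and let $c_y$ be given by Lemma 2.5. Take a design with $q^7$ sets and $\rho=D^{1/4}$. Its seed length is $O(\log D)$. Each table $I$ gives a list $\Sigma_I=(c_y)_{(j,y)\in I}$, of length at most $q^7D^{1/4}\le\sqrt D$. There are $D^{O(1)}$ such lists, and they do not depend on $X$.

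We claim that if $\Sigma$ is $\varepsilon$-smoothing for $X$, then some $\Sigma_I$ is $(\varepsilon+q^{-3})$-smoothing for $X$. Suppose not. Using independent fair bits, put
$$Y_I=X+\sum_{(j,y)\in I}\xi_{j,y}c_y,\qquad f(I)=H(Y_I).$$
For every table $I$, the variable $Y_I$ is at distance more than $\varepsilon+q^{-3}$ from uniform. By (2.7), $\E_yb_{Y_I}(c_y)\le1-q^{-6}/3$. By (2.6) with $Q=2$ and Jensen's inequality, Lemma 2.1 applies with
$$\gamma=1-\log(2-q^{-6}/3)\ge q^{-6}/6.$$
Thus $f$ takes a value at least $\log t+q/6>\log t+\Delta=\log N$, which is impossible. The claim follows.

Start from $(1,2,4,\ldots,2^{2L-1})$, which is $(1/N)$-smoothing for every $X$. Replace each current list $\Sigma$ by all its lists $\Sigma_I$, padded with zeros to length $\max\{\lfloor\sqrt D\rfloor,q^{30}\}$. Repeat until the length is $q^{30}$. This takes at most $\lambda$ rounds, and the final number of lists is at most
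$$\prod_{j\ge0}\big((2L)^{2^{-j}}\big)^{O(1)}=L^{O(1)}.$$
For every $X$ as in the statement, one of them is $\varepsilon$-smoothing with $\varepsilon=1/N+\lambda q^{-3}\le q^{-2}/2$.

{\it Step 2: choosing the directions.} For each final list, take $c_y$ from Lemma 2.5, where now $\ell=O(\lambda^{1/4})$. Take a design with $r$ sets and $\rho=1$. Its seed length is $O(\lambda^{1/2}\log\lambda)\le\lambda$. For each seed $z$, output the tuple $d_i=c_{z|_{S_i}}$. There are $L^{O(1)}$ tuples in all.

Consider a final list that is $\varepsilon$-smoothing for $X$. Define $Y_I$ and $f$ as before, with the bits replaced by independent uniform elements of $\{0,\ldots,q-1\}$. For a table $I$, the variable $Y_I$ takes at most $tq^r\le Nq^{-3}$ values. Its distance $\tau$ from uniform therefore satisfies $\tau-\varepsilon\ge1-q^{-2}$. By (2.7), $\E_yb_{Y_I}(ac_y)\le2/q$ for $1\le a<q$. By (2.6), Lemma 2.1 applies with $\gamma=\log q-\log5$. So some seed gives entropy at least $\log t+r(\log q-3)\ge\log N-w$.\eop

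{\bf Remark 2.} Step 1 is modelled on the condenser of Ta-Shma, Umans and Zuckerman \cite{TUZ}, who output the tables of an extractor that is asked for more entropy than exists. Here the tables are lists of directions, and the quantity that runs out is $\log N-H(X)$.

\begin{lemma}
If $\Delta=\log(N/t)\in[\lambda,\lambda^4]$, one can construct a $(t,W,L^{O(1)})$-system with $\log W\le\Delta\lambda^{-1/5}+O(\lambda)$.
\end{lemma}

{\it Proof.} For a tuple $d$ from Lemma 2.6, let $B(\rho)=\{\theta:\|\theta d_i/N\|\le\rho\mbox{ for all }i\}$. Sorting the points $(\theta d_i/N)_i$ into cubes of side $1/q$ and taking differences gives
$$|B(1/q)|\ge Nq^{-r}\ge t,\qquad|B(2/q)|\le4^r|B(1/q)|.$$
We choose a regular radius, as in \cite{Bou}. Divide $[1/q,2/q]$ into $2r$ equal intervals. For one of them, say $[\rho,\rho']$, we have $|B(\rho')|\le2|B(\rho)|$. Let $\psi$ be the trapezoid function on $\R/\Z$ that equals 1 on $[-\rho,\rho]$ and vanishes outside $[-\rho',\rho']$. Define
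$$\mu(\theta)=M^{-1}\prod_i\psi(\theta d_i/N),$$
where $M$ makes the total mass one. Then $M\ge t$, $M_\mu\le2M$ and $\max\mu\le2/M_\mu$.

Put $\kappa(a)=q/(q^2+a^2)$ for $a\in\Z$. The Fourier coefficients of $\psi$ satisfy
$$|\hat\psi(a)|\le\min\{4/q,\ rq/a^2\}\le8r\,\kappa(a).$$
Expanding each factor of $\mu$ in its Fourier series, we obtain
$$\sum_s|g_\mu(j-s)|u(s)\le\frac NM(8r)^rv(j),\qquad v(j)=\sum_{a\in\Z^r}u(j+a\cdot d)\prod_i\kappa(a_i).$$
Since $\sum_a\kappa(a)\le4$, we have $\|v\|_1\le4^r\|u\|_1$. Since $\kappa(a-b)\ge\kappa(a)/3$ for $|b|\le q$, we have $v\ge3^{-r}v(j)$ on $j+\mathcal P$, where $\mathcal P=\{b\cdot d:0\le b_i<q\}$.

Let $|T|=t$, and let $d$ satisfy (2.8) for $X$ uniform on $T$. By (2.1), every $T'\subset T$ with $|T'|\ge t/2$ has $|T'+\mathcal P|\ge2^{-2w-2}N$. So $v$ cannot exceed $12^r2^{2w+2}\|u\|_1/N$ at every point of such a set. Consequently at least half of the $j\in T$ satisfy
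$$\sum_s|g_\mu(j-s)|u(s)\le W_0\|u\|_1/M,\qquad W_0=(96r)^r2^{2w+2}.$$
Taking $u=\mathbf 1_T$ shows that $M\le W_0t$ for this tuple. We may therefore discard all tuples with $M>W_0t$. The remaining $L^{O(1)}$ filters form a system with $W=L^{O(1)}W_0$ and $F=L^{O(1)}$. Finally, $\log W_0=O(\Delta\lambda^{-1/4}\log\lambda)\le\Delta\lambda^{-1/5}$.\eop

\begin{theorem}
There is an absolute constant $C$ with the following property. For every prime $N$ and $0<\eta\le1$ one can construct $E=-E\subset\Z_N$, with $|E|\le\eta N$, such that for all $x\in\mathbb C^N$
$$\|x\|_2\le K\Big(\|\Pi_Ex\|_2+\frac{\|x\|_1}{\sqrt N}\Big),\qquad K=C\min\{(L/\eta)^C,\ \eta^{-1/2}2^{C\lambda^3}\}.\eqno(2.9)$$
In particular $\|f\|_{L_2}\le K\|f\|_{L_1}$ on the span of the characters outside $E$, for the uniform probability measure on $\Z_N$.
\end{theorem}

{\it Proof.} For bounded $N$ take $E=\emptyset$ and enlarge $C$. Otherwise, for each of the $L$ powers of two $t\le N$, take the system of Lemma 2.4, or that of Lemma 2.7 if it applies and has smaller $W$. Call this parameter $W_t$. Apply Lemma 2.2 with $\eta/(2L)$ in place of $\eta$, and let $E$ be the union of the resulting sets and their negatives. Since $\|x\|_2^2\le\sum_tt\,x_{(t)}^2$, with $t$ running over powers of two, (2.3) gives (2.9) with the second term of the minimum.

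For the first term put $R(t)=(\sum_{j\ge t}x_{(j)}^2)^{1/2}$. Let $t<t'$ be powers of two, and let $h$ be the restriction of $x$ to its $t'$ largest entries. Then
$$\|\Pi_Eh\|_2\le\|\Pi_Ex\|_2+R(t'),\qquad\|h\|_1\le\sqrt{t'}\,\|x\|_2.$$
Apply (2.3) to $h$ at each power of two $s\in[t,t')$, and use $R(t)^2\le\sum_ss\,h_{(s)}^2+R(t')^2$. This gives
$$R(t)\le\Gamma\Big(\|\Pi_Ex\|_2+R(t')+\max_{t\le s<t'}W_s^2\sqrt{t'/N}\,\|x\|_2\Big),\eqno(2.10)$$
where $\Gamma=(L/\eta)^{C_1}$ and $C_1$ is absolute.

Let $\Delta_*=C_2\log(L/\eta)$, with a large absolute $C_2$ to be chosen. If $2^{\Delta_*}>N$, the desired bound follows from $\|x\|_2\le\|x\|_1$. Otherwise put
$$\Delta_i=\max\{\Delta_*,\lambda^{4-i/6}\}\qquad(1\le i\le18).$$
Let $t_0=1$, and let $t_i$ be the largest power of two not exceeding $N2^{-\Delta_i}$. Note that $\Delta_{18}=\Delta_*$. We claim that
$$\log W_s\le\Delta_{i+1}/8\qquad\mbox{whenever }t_i\le s<t_{i+1}.\eqno(2.11)$$
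For $i=0$ this follows from Lemma 2.4, since $\Delta_1\ge\lambda^{23/6}$. If $i\ge1$ and $t_i<t_{i+1}$, then $\Delta_i=\lambda^{4-i/6}\le\lambda^{1/6}\Delta_{i+1}$, and $\lambda\le\log(N/s)\le\Delta_i+1\le\lambda^4$. Lemma 2.7 then gives $\log W_s\le2\lambda^{-1/30}\Delta_{i+1}+O(\lambda)$. This proves (2.11) for large $C_2$ and $N$.

By (2.10) and (2.11), for $0\le i<18$,
$$R(t_i)\le\Gamma\big(\|\Pi_Ex\|_2+R(t_{i+1})+2^{-\Delta_*/4}\|x\|_2\big);$$
this is trivial if $t_i=t_{i+1}$. Since $R(1)=\|x\|_2$, iteration gives
$$\|x\|_2\le18\,\Gamma^{18}\big(\|\Pi_Ex\|_2+R(t_{18})+2^{-\Delta_*/4}\|x\|_2\big).$$
The number $\Gamma$ does not depend on $C_2$. So we can choose $C_2$ with $18\,\Gamma^{18}2^{-\Delta_*/4}\le1/2$, and absorb the last term into the left side. Finally,
$$R(t_{18})\le\|x\|_1/\sqrt{t_{18}}\le\sqrt2\,(L/\eta)^{C_2/2}\|x\|_1/\sqrt N .$$
This proves (2.9).\eop

\begin{theorem}
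Let $n\ge3$ and $1\le k\le n$. Let $N$ be the least prime above $n$, and let $E$ be given by Theorem 2.8 with $\eta=k/N$. Then the $k\times n$ partial symmetric Toeplitz matrix (1.4) with entries
$$a_s=\sum_{\theta\in E}\cos(2\pi\theta s/N)\eqno(2.12)$$
satisfies (1.2), and (1.3) for all $x\in\R^n$, for every $1\le m\le k/\Lambda(n,k)$.
\end{theorem}

{\it Proof.} Extend $v\in\R^n$ by zeros to $\Z_N$. Since $E=-E$,
$$(Av)_j=\sum_{\theta\in E}e_N(\theta j)\hat v(\theta),\qquad0\le j<k.$$
The Vandermonde matrix $(e_N(\theta j))$ has $|E|\le k$ independent columns. So $Av=0$ exactly when $\Pi_Ev=0$. As $N\le2n$, the constant in (1.5) can be chosen so that $\Lambda(n,k)\ge16K^2k/N$. Now (2.9) gives (1.2).

Put $v=x^*-x$, and let $S$ index the $m$ largest entries of $x$. From $\|x^*\|_1\le\|x\|_1$ we get
$$\|v\|_1\le2\|v_S\|_1+2\sigma_m(x)\le2\sqrt m\,\|v\|_2+2\sigma_m(x).\eqno(2.13)$$
Together with (1.2), this gives (1.3).\eop

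Reversing the order of the columns gives the same result for the left-shifted matrices of \cite{HFZ}. The Vandermonde matrix above may be badly conditioned, so Theorem 2.9 gives no useful bound for measurement noise. Such a bound is available if the rows may be selected.

\begin{coro}
Let $n\ge3$ be prime and $1\le m\le k/\Lambda(n,k)$, with $k\le n$. One can construct an $n\times n$ symmetric Toeplitz matrix whose entries have mean square $1/k$, and a set $\Theta$ of $k$ rows, with the following property. If $\|y-A_\Theta x\|_2\le\epsilon$ and $x^*$ minimizes $\|z\|_1$ subject to $\|y-A_\Theta z\|_2\le\epsilon$, then
$$\|x^*-x\|_2\le\sigma_m(x)/\sqrt m+4\sqrt{\Lambda(n,k)}\;\epsilon .$$
\end{coro}

{\it Proof.} Apply Theorem 2.8 with $N=n$ and $\eta=k/(4n)$. We may take the constant in (1.5) so large that $\Lambda\ge16K^2k/n$ here too. Then $K<\sqrt n$, so $E\ne\emptyset$. Let $A=n(k|E|)^{-1/2}\Pi_E$. This is a real symmetric circulant matrix with the stated normalization.

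The rows $w_j$ of $\Pi_E$ satisfy $\sum_jw_jw_j^T=\Pi_E$. The theorem of Batson, Spielman and Srivastava \cite{BSS} finds, in deterministic polynomial time, weights $s_j\ge0$, at most $4|E|\le k$ of them nonzero, with $\Pi_E\preceq\sum_js_jw_jw_j^T\preceq9\Pi_E$. Since $\|w_j\|_2^2=|E|/n$, each $s_j$ is at most $9n/|E|$. Let $\Theta$ be a set of $k$ rows containing those with nonzero weight. Then $\|\Pi_Ev\|_2\le3\sqrt{k/n}\,\|A_\Theta v\|_2$ for all $v$. By (2.9),
$$\|v\|_2\le\sqrt\Lambda\,\|A_\Theta v\|_2+\|v\|_1/(4\sqrt m).$$
Apply this to $v=x^*-x$, and use (2.13) and $\|A_\Theta v\|_2\le2\epsilon$.\eop

\section{Applications}

The two applications considered in \cite{Baj,HFZ} now have deterministic versions. In both, the data are noiseless and $1\le m\le k/\Lambda(n,k)$.

\subsection{System Identification}

Let $x[0],\ldots,x[n-1]$ be the impulse response of a linear time-invariant system. Feed the system the sequence $a_{|l-n+1|}$, $0\le l\le n+k-2$, from (2.12). The outputs at the $k$ consecutive times $n-1,\ldots,n+k-2$ form the vector $Ax$. By Theorem 2.9, this one fixed probe identifies every system with at most $m$ nonzero taps, and identifies every other system within the error (1.3). There is no failure probability. If $k/n$ is fixed, $m$ may be as large as $n/(\ln n)^{O(1)}$.

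\subsection{Beyond Sparse Signals}

Let $(Dx)_j=x_j-x_{j-1}$, with $x_{-1}=0$. To measure piecewise constant signals, \cite{Baj,HFZ} use the cascade $AD$. With the entries (2.12), the matrix $A$ itself suffices, because its kernel is described by vanishing Fourier coefficients.

Indeed, let $v\in\ker A$, extended by zeros to $\Z_N$. Its cyclic difference $\nabla v$ also satisfies $\Pi_E\nabla v=0$. Since $N>n$, the vector $\nabla v$ consists of $Dv$, one further entry $-\sum_j(Dv)_j$, and zeros. By (2.9),
$$\|Dv\|_2\le\|\nabla v\|_2\le\frac{\|\nabla v\|_1}{4\sqrt m}\le\frac{\|Dv\|_1}{2\sqrt m}.$$
This is the width property of order $m/4$ for $AD^{-1}$. Hence minimizing $\|Dz\|_1$ subject to $Az=Ax$ recovers every piecewise constant $x$ with at most $m/4$ pieces, wherever its jumps lie.

\section{Conclusion}

When $k\ge n/(\ln n)^{O(1)}$, explicit symmetric Toeplitz matrices give uniform $l_2/l_1$ recovery with only polylogarithmically more rows than the sparsity. The reason is an explicit set of almost all the characters of a cyclic group of prime order, on whose span the $L_1$ and $L_2$ norms agree up to a polylogarithmic factor. For smaller sampling rates we obtain only the bound (1.5), which is at most $e^{O((\ln\ln n)^3)}$.

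The results are asymptotic. The constants are far too large for numerical experiments to be informative, and we report none. We leave open whether polylogarithmic oversampling can be reached at every sampling rate, with entries $\pm1$, or with good noise bounds for consecutive rows.

\end{document}
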